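# Domain Alignment Requires Memorization: The Information Complexity of Multi-Source Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic guarantees for Multi-source Domain Adaptation (MDA) are useful only if a representation can align the domains while retaining little information about the data. We determine how much information alignment requires. For critics of pseudo-dimension $d$, the worst-case conditional mutual information needed to reach accuracy $\varepsilon$ from $n$ examples is $\tilde\Theta(1/\varepsilon+\varepsilon^{-4d/(d+1)}/n)$. We also give the corresponding formula for arbitrary source weights and sample sizes. Consequently, the best rate that a bound based on the information in the parameters can certify, over all algorithms, is $\tilde\Theta(n^{-1/3})$, although uniform convergence gives $n^{-1/2}$. For the exact Wasserstein distance in dimension $k\ge3$, the information complexity is $\Theta(\varepsilon^{-2k}/n)$, which is linear in $n$ at the uniform convergence rate. Finally, we give an algorithm-dependent bound that avoids the parametric barrier by measuring the information in a single critic.

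## 1 INTRODUCTION

A common approach to domain adaptation is to learn a representation on which the source and target distributions look alike (Ben-David et al., 2010; Ganin et al., 2016; Courty et al., 2017). An encoder is trained against a critic that tries to tell the domains apart. With several sources, the target is compared to a weighted mixture of them.

Chen and Marchand (2023) analyzed this procedure with information-theoretic tools. They bound the generalization gap of the alignment term by $\sqrt{I/n}$, up to a constant. Here $I$ is the mutual information between the learned parameters and the data, and $n$ is an effective sample size. The motivation is that a bound depending on the algorithm should improve on one depending only on the VC dimension.

This leaves a basic question open: is there any algorithm that aligns the domains accurately and keeps $I$ small? For ordinary classification the answer is positive once $I$ is replaced by the smaller Conditional Mutual Information (CMI). Every class of VC dimension $d$ has an empirical risk minimizer with CMI $O(d\log n)$ (Steinke and Zakynthinou, 2020a). We show that for alignment the answer is negative by a polynomial factor, and we identify the exponents. Our contributions are the following.

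**Sharp Information Complexity** We determine, up to logarithms, the CMI needed for alignment with parametric critics. The result covers any number of sources, any weights and any sample sizes. The lower bounds hold for every algorithm, even when only the biases of one layer of threshold units are learned.

**Limits of Algorithm-Dependent Bounds** The best rate certified by the information in the parameters is $\tilde\Theta(n^{-1/3})$ for every fixed $d\ge1$. We also find the optimal trade-off between alignment and membership inference. For $d\ge2$, it yields a polynomial barrier for all bounds that ignore the form of the loss.

**Wasserstein Alignment** For the exact Wasserstein distance, our upper and lower bounds match up to constants. Aligning at the rate of uniform convergence can require a constant amount of information per example.

## 2 RELATED WORK

**Information-Theoretic Learning in DA** The mutual information bound of Xu and Raginsky (2017) was applied to transfer learning by Wu et al. (2020) and to multi-source representation learning by Chen and Marchand (2023). These works bound the error of a given algorithm. We optimize over all algorithms.

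**Information Complexity of Learning** Plain mutual information is unbounded already for learning thresholds (Livni and Moran, 2020). Steinke and Zakynthinou (2020b) asked whether CMI recovers the guarantees of uniform convergence for VC classes. For risk minimization only logarithmic factors are at stake; see Haghifam et al. (2021) and Hanneke and Wang (2026). The closest polynomial lower bounds are those of Attias et al. (2024) for stochastic convex optimization, where the dimension grows with the sample size. Ours hold at constant VC dimension, and they arise from the supremum over critics.

**Private Query Release** Most of our tools come from differential privacy. Bassily et al. (2020) use about $d/\varepsilon$ public examples to cover a VC class, and then run private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012) on the resulting atoms. They also show that order $1/\varepsilon$ public examples are necessary. Our algorithm follows this outline. To reach the exact exponent, it adds multiscale noise, related to the mechanisms of Muthukrishnan and Nikolov (2012) and Błasiok et al. (2019), and the second-order update of Cesa-Bianchi et al. (2007). The exponent $2d/(d+1)$ also governs the size of $\varepsilon$-approximations (Matoušek et al., 1993). Our Wasserstein algorithm is a noisy histogram, as in He et al. (2023).

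For lower bounds we use tracing (Dwork et al., 2015) in the score-function form of Cai et al. (2023). Converting tracing into a CMI bound is the strategy of Attias et al. (2024). We also use a Ramsey argument in the style of Alon et al. (2019), through the indistinguishable sequences studied by Jakobsen (2015).

## 3 PROBLEM SETUP

**Basic Notations** Domain $0$ is the target, with distribution $\mathcal T$ on $\mathcal Z_T$. Domains $1,\dots,N$ are the sources, with distributions $\mathcal S_i$ on $\mathcal Z_S$. We observe $m_i\ge1$ independent examples from domain $i$. Fix weights $\alpha$ in the simplex and set $\alpha_0=1$. Let

$$\mathcal S^\alpha=\sum_{i=1}^N\alpha_i\mathcal S_i,\qquad M=\sum_{i=0}^Nm_i,\qquad \frac1n=\sum_{i=0}^N\frac{\alpha_i^2}{m_i}.$$

A *group* $G$ is either $\{0\}$ or a nonempty set of sources. Its total weight is $\alpha(G)$ and its total sample size is $m(G)$. The design is *balanced* if $m_0=\sum_{i\ge1}m_i=m$ and $\alpha_i=m_i/m$, so that $n=m/2$.

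We write $Pf=\int f\,dP$. Information is measured in nats. The positive constants $c,C$ are absolute unless they carry a subscript. The notation $\tilde\Theta$ hides powers of $\log M$ and constants depending on $d$.

**Alignment Problems** An alignment problem consists of countable sets $\mathcal W$ of parameters and $\mathcal V$ of critics, together with measurable functions $\phi^S_{w,v}:\mathcal Z_S\to[0,1]$ and $\phi^T_{w,v}:\mathcal Z_T\to[0,1]$. These give the output of critic $v$ on an example encoded with $w$. Examples may include labels, and $\phi^T$ may use pseudo labels computed from $w$. The objective is

$$J(w)=\sup_{v\in\mathcal V}\big|\mathcal T\phi^T_{w,v}-\mathcal S^\alpha\phi^S_{w,v}\big|,$$

and $\hat J$ is its empirical version. A randomized algorithm with output $W$ is *$\varepsilon$-accurate* if $\mathbb EJ(W)\le\inf J+\varepsilon$ for all choices of the distributions.

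**Assumption 1.** Each of the classes $\{\phi^S_{w,v}\}$ and $\{\phi^T_{w,v}\}$ has pseudo-dimension at most $d$, where $d\geq1$. That is, the functions $(z,t)\mapsto\mathbf 1[t<\phi(z)]$ form a class of VC dimension at most $d$.

For such a class, independent $Z_j$ and real weights $a_j$, the standard chaining bound (Haussler, 1995; van der Vaart and Wellner, 1996) states that

$$\mathbb E\sup_\phi\Big|\sum_ja_j\big(\phi(Z_j)-\mathbb E\phi(Z_j)\big)\Big|\le C\sqrt{d\sum\nolimits_ja_j^2}.\tag{1}$$

Hence $\mathbb E\sup_w|\hat J(w)-J(w)|\le C\sqrt{d/n}$, and approximately minimizing $\hat J$ gives accuracy $O(\sqrt{d/n})$.

**Conditional Mutual Information** For each training position, draw two independent examples from its domain. Let $\tilde Z$ be the array of these pairs. Independent uniform signs $B\in\{\pm1\}^M$ select one example from each pair for training; the other is called a ghost. Define $\mathrm{CMI}=I(W;B\mid\tilde Z)$. Every algorithm satisfies

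$$\mathbb EJ(W)\le\mathbb E\hat J(W)+\sqrt{2\,\mathrm{CMI}/n},\tag{2}$$

as Proposition 6.2 shows. Chen and Marchand (2023) use $I(W;\text{data})$ in this role. It is at least the CMI, so our lower bounds apply to it and to its gradient-norm estimates.

**Definition 3.1.** The *information complexity* of alignment is

$$\mathcal I_d(\varepsilon)=\sup_{\text{problems}}\ \inf_{\varepsilon\text{-accurate algorithms}}\ \sup_{\text{distributions}}\mathrm{CMI},$$

where the problems satisfy Assumption 1.

## 4 PARAMETRIC CRITICS

### 4.1 Information Complexity

**Theorem 4.1.** *There is an absolute constant $C_0\ge1$ with the following property. For all $N$, $\alpha$, sample sizes, and $C_0\sqrt{d/n}\le\varepsilon\le1/16$,*

$$c_d\Psi\le\mathcal I_d(\varepsilon)\le C_d\Psi\log^{11}M,\qquad\text{where}\quad\Psi=\frac1\varepsilon+\max_G\frac1{m(G)}\Big(\frac{\alpha(G)}\varepsilon\Big)^{\frac{4d}{d+1}}.$$

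The proof is in Appendix B. In the balanced case, $\Psi$ is of order $1/\varepsilon+\varepsilon^{-4d/(d+1)}/n$. The first term persists however much data is available. The second is the cost of hiding sampling noise from many critics at once. At the rate of uniform convergence, the information complexity is

$$\tilde\Theta\big(n^{1/2}+n^{1-2/(d+1)}\big).$$

**The Hard Problems** Let $\mathcal H$ be a finite family of subsets of $\mathcal Z_S$, and let $\mathcal Z_T=[0,1]$. The representation has one binary unit for each $H\in\mathcal H$. On a source input $x$ the unit equals $\mathbf 1[x\in H]$. On a target input $t$ it equals $\mathbf 1[t<w_H]$, with a learned rational bias $w_H\in[0,1]$. A critic reads a single unit. We call this the *bias-matching problem* for $\mathcal H$. When the target is uniform,

$$J(w)=\max_{H\in\mathcal H}|w_H-\mathcal S^\alpha(H)|,\qquad\inf J=0.\tag{3}$$

We take $\mathcal H$ to consist of thresholds for the first term of $\Psi$, and of halfspaces in $\mathbb R^d$ for the second.

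Alignment has a direct predictive meaning here. Give task $H$ the source label $\mathbf 1[x\in H]$ and the target label $\mathbf 1[t<\mathcal S^\alpha(H)]$. The head that reads unit $H$ makes no source errors, and $J(w)$ is the largest target error among these heads.

### 4.2 Generalization Bound

**Corollary 4.2.** *Let*

$$\mathcal C_d=\sup_{\text{problems}}\ \inf_{\text{algorithms}}\ \sup_{\text{distributions}}\Big[\mathbb E\hat J(W)+\sqrt{2\,\mathrm{CMI}/n}-\inf J\Big],$$

*over problems satisfying Assumption 1. For all weights and sample sizes with $n\ge n_0(d)$,*

$$\tfrac16\,n^{-1/3}\le\mathcal C_d\le C_d\,n^{-1/3}\log^6M.$$

Thus no choice of noise, regularizer or stopping time makes (2) competitive with uniform convergence on all problems. Certifying accuracy $\varepsilon$ through (2) can take order $\varepsilon^{-3}$ examples, while order $\varepsilon^{-2}$ suffice to attain it.

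### 4.3 Membership Inference

The *tracing advantage* of an algorithm is

$$\mathrm{Adv}=\sup_{\psi:\mathcal W\times\mathcal Z_S\to[-1,1]}\mathbb E\big[\hat{\mathcal S}^\alpha\psi(W,\cdot)-\mathcal S^\alpha\psi(W,\cdot)\big].$$

It measures how well an observer of $W$ can distinguish a training example from a fresh one.

**Theorem 4.3.** *Suppose the design is balanced and $C_0\sqrt{d/n}\le\varepsilon\le c_d$. If CMI is replaced by $\mathrm{Adv}$ in Definition 3.1, the resulting quantity is $\tilde\Theta(\varepsilon^{-2d/(d+1)}/n)$.*

Any bound on the generalization gap that holds for all $[0,1]$-valued losses of $W$ is at least $\mathrm{Adv}/2$. This includes individual-sample information bounds (Bu et al., 2020) and bounds from differential privacy. Balancing the advantage against $\varepsilon$ shows that none of them can certify a worst-case rate better than $n^{-(d+1)/(3d+1)}$.

When $d$ grows slowly, the information term becomes nearly vacuous.

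**Proposition 4.4.** *Fix $A\ge1$. For a balanced design with $n$ large, there is a problem with $d\le\log_2n$ on which every $A\sqrt{\log n/n}$-accurate algorithm has $\mathrm{CMI}\ge c_An/\log^2n$ for some distributions.*

## 5 WASSERSTEIN CRITICS

The population bounds of Chen and Marchand (2023) use the Wasserstein distance $\mathbf W_1$, whose critics are all 1-Lipschitz functions. Call a problem *$k$-dimensional Lipschitz* if $\mathcal Z_S=\mathcal Z_T=[0,1]^k$ and all $\phi^S_{w,v},\phi^T_{w,v}$ are 1-Lipschitz in the sup norm. Let $\mathcal I_k^{\rm Lip}(\varepsilon)$ be the information complexity over these problems.

**Theorem 5.1.** *For a balanced design, $k\ge3$ and $Cn^{-1/k}\le\varepsilon\le c_k$,*

$$c_k\,\varepsilon^{-2k}/n\le\mathcal I_k^{\rm Lip}(\varepsilon)\le C_k\,\varepsilon^{-2k}/n.$$

*The lower bound holds for a problem with 1-Lipschitz encoders in which $J$ is exactly the $\mathbf W_1$ distance between the encoded distributions.*

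The proof is in Appendix C. Uniform convergence gives the rate $n^{-1/k}$ in this setting. At that rate the required information is $\Theta(n)$, so the information term in (2) does not tend to zero.

## 6 LOW-INFORMATION ALIGNMENT

### 6.1 The Algorithm

Our algorithm publishes estimates of all critic means and then minimizes the estimated objective. Its main subroutine takes an enumerated binary class $\mathcal F$ of VC dimension at most $d$, a sample $s$ of size $m$ with empirical measure $P_s$, and an accuracy $\delta\in(0,1]$. Set

$$L=2d\log(2m+1)+2,\quad K=\lceil3L/\delta\rceil,\quad\ell=\big\lfloor\tfrac2{d+1}\log_2\tfrac1\delta\big\rfloor,\quad\kappa=2^\ell,$$

$$\sigma=\frac\delta{3L^{3/2}},\qquad\beta=\frac{9L}\delta,\qquad\eta=\frac{\delta\kappa}{9L},\qquad R=\Big\lceil\frac{9\cdot2^dL}{\eta\delta}\Big\rceil.$$

If $K\ge m$, the subroutine publishes all of $s$ as its pilot and returns the exact means. Otherwise it proceeds as follows.

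1. **Pilot.** Shuffle $s$ and publish its first $K$ examples. For $f\in\mathcal F$ and $0\le j\le\ell$, let $f_j$ be the first member of $\mathcal F$ that agrees with $f$ on the first $2^j$ examples. Define $f_*$ in the same way using all $K$ examples, and let $f_{-1}=0$.
2. **Coarse links.** For each $0\le j\le\ell$ and each distinct function $g=f_j-f_{j-1}$, publish $P_sg$ plus independent $\mathcal N(0,\sigma^2)$ noise.
3. **Fine links.** Let $\mathcal L=\{\pm(f_*-f_\ell):f\in\mathcal F\}$. Let $Q_1$ be uniform on the nonempty atoms of the partition generated by the functions $f_*$. For $t=1,\dots,R$, draw and publish $g_t\in\mathcal L$ with probability proportional to $\exp(\beta(P_s-Q_t)g_t)$, and set $Q_{t+1}\propto(1+\eta g_t)Q_t$.
4. **Estimate.** Let $\bar Q=R^{-1}\sum_{t\le R}Q_t$. Define $\hat a(f)$ as the sum of the noisy coarse links of $f$, plus $\bar Q(f_*-f_\ell)$.

**Theorem 6.1.** *For every $s$, we have $\mathbb E\sup_f|\hat a(f)-P_sf|\le\delta$. Suppose that $s$ is selected by $B$ from any fixed array of pairs. Given the shuffle and the signs of the pilot, the remaining transcript has mutual information with $B$ at most*

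$$C\,2^dL^6\,\delta^{-4d/(d+1)}/m.$$

*The pilot adds at most $K\log2$.*

The coarse links are cheap to publish because they are few. The fine links are cheap because they have small variance. The choice of $\kappa$ balances these two costs. See Appendix D for the proof.

### 6.2 A Bound That Avoids the Barrier

A representation must satisfy all critics, but only one critic is needed to witness its error.

**Proposition 6.2.** *Fix the distributions and $\xi>0$. For each $w$, choose a critic and a sign that attain $J(w)$ within $\xi$. Let $Y$ be the array of signed values on $\tilde Z$ of the critic chosen for $W$. Then every algorithm satisfies*

$$\mathbb EJ(W)\le\mathbb E\hat J(W)+\xi+\sqrt{2I(Y;B\mid\tilde Z)/n},\qquad I(Y;B\mid\tilde Z)\le\mathrm{CMI}.$$

*For binary critics satisfying Assumption 1, also $I(Y;B\mid\tilde Z)\le2d\log(2M+1)+\log2$.*

This applies the evaluated CMI of Steinke and Zakynthinou (2020a) to the witness. As $\xi\to0$, it is never worse than (2). For binary critics it matches uniform convergence up to a logarithm.

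## 7 DISCUSSION AND CONCLUSION

**Limitation** Our results are worst-case over problems, and a particular architecture may need less information. The $1/\varepsilon$ lower bound uses a very large finite input space, whereas the halfspace and Wasserstein bounds use smooth densities on the cube. The lower bounds concern the whole representation, and do not apply to one classifier extracted from it. The algorithm is not computationally efficient. The witness in Proposition 6.2 depends on the unknown distributions.

**Learned Weights** Theorem 4.1 fixes $\alpha$. Running the subroutine separately on every source gives estimates valid for all $\alpha$ at once, at the sum of the individual information costs. We do not know the optimal cost when $\alpha$ is learned.

In summary, adversarial alignment has polynomial information complexity even at constant VC dimension. Guarantees that match uniform convergence on all such problems must therefore use the structure of the critics, in addition to the information in the parameters.

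## A TECHNICAL LEMMAS

By Sauer's lemma, a class of VC dimension $d$ has at most $(r+1)^d$ patterns on $r$ points. Its dual class has VC dimension less than $2^{d+1}$ (Assouad, 1983).

**Lemma A.1.** *If $\mathbb E_Be^{\zeta(y,z,B)}\le1$ for all $y,z$, then $\mathbb E\zeta(Y,\tilde Z,B)\le I(Y;B\mid\tilde Z)$. In particular, if $\sum_jc_j(y,z)^2\le\tau^2$ for all $y,z$, then*

$$\mathbb E\sum_jB_jc_j(Y,\tilde Z)\le\sqrt{2\tau^2I(Y;B\mid\tilde Z)}.$$

*Proof.* The first claim is the Donsker–Varadhan inequality, conditional on $\tilde Z$. For the second, take $\zeta=\lambda\sum_jB_jc_j-\lambda^2\tau^2/2$ and optimize over $\lambda>0$. ∎

**Lemma A.2.** *Let $\chi_1,\dots,\chi_D$ have disjoint supports, with $|\chi_j|\le1$ and $P_0\chi_j=0$. For $\theta\in\Theta=[-\frac12,\frac12]^D$, let $P_\theta$ have density $1+\sum_j\theta_j\chi_j$ with respect to $P_0$. Suppose that $r$ training examples $Z_1,\dots,Z_r$ have law $P_\theta$, and that the laws of the others do not depend on $\theta$. Suppose also that $\hat\theta(W)\in\Theta$ satisfies $\mathbb E_\theta\|\hat\theta-\theta\|_1\le D/160$ for all $\theta$.*

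*Then for some $\theta$ there is a function $\psi$, with $|\psi|\le1$ and $P_\theta\psi(w,\cdot)=0$ for all $w$, such that*

$$\mathbb E_\theta\sum_{i=1}^r\psi(W,Z_i)\ge D/2,\qquad\mathrm{CMI}\ge\frac{D^2}{32r}.$$

*Proof.* Define

$$\psi_\theta(w,z)=\sum_j\hat\theta_j(w)\frac{\chi_j(z)}{1+\theta_j\chi_j(z)}.$$

Disjointness of the supports gives $|\psi_\theta|\le1$ and $P_\theta\psi_\theta(w,\cdot)=0$. The function $g_j(\theta)=\mathbb E_\theta\hat\theta_j$ is a polynomial, and differentiating the likelihood gives

$$\sum_j\partial_jg_j(\theta)=\mathbb E_\theta\sum_i\psi_\theta(W,Z_i).$$

Draw the $\theta_j$ independently with density $q(t)=2\cos^2(\pi t)$. This density vanishes at $\pm\frac12$ and has Fisher information $4\pi^2$. Integration by parts and Cauchy–Schwarz give

$$\mathbb E\sum_j\partial_jg_j=D-\mathbb E\sum_j(\hat\theta_j-\theta_j)\frac{q'(\theta_j)}{q(\theta_j)}\ge D-\sqrt{4\pi^2D\,\mathbb E\|\hat\theta-\theta\|_2^2}\ge\frac D2.$$

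The last step uses $\|\hat\theta-\theta\|_2^2\le\|\hat\theta-\theta\|_1$. Fix a $\theta$ that attains at least this average.

The ghosts $Z_i'$ are independent of $W$, so $\mathbb E\sum_i[\psi_\theta(W,Z_i)-\psi_\theta(W,Z_i')]\ge D/2$. Lemma A.1 with $\tau^2=4r$ finishes the proof. ∎

**Lemma A.3** (cf. Jakobsen, 2015)**.** *For every $r$ and $\gamma>0$ there are an integer $b$ and a random sequence $t_1<\dots<t_r$ in $[b]$ with the following property. For all $A,A'\subseteq[r]$ of equal size, the subsequences $t_A$ and $t_{A'}$ are within $\gamma$ in total variation.*

*Proof.* Consider a game in which the minimizer chooses a distribution over increasing sequences. For each pair $(A,A')$, the maximizer chooses a $[0,1]$-valued function $u_{A,A'}$ on the $|A|$-subsets of $[b]$. The payoff is

$$\mathbb E\sum_{A,A'}\big[u_{A,A'}(t_A)-u_{A,A'}(t_{A'})\big].$$

Its maximum over the functions is the sum of the total variation distances.

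Take $b$ large enough for Ramsey's theorem. For any choice of the functions, there is then an $r$-set on whose subsets each function varies by at most $\gamma4^{-r}$. This set gives payoff at most $\gamma$. The payoff is bilinear, so the minimax theorem proves the claim. ∎

## B MISSING PROOFS IN SECTION 4

Write $p=4d/(d+1)$, so that $2\le p<4$.

### B.1 Proof of Theorem 4.1: the First Lower Bound

We prove the following for every $0<\varepsilon\le1/16$. There is a problem with $d=1$ on which every $\varepsilon$-accurate algorithm satisfies

$$\mathrm{CMI}\ge\frac1{384\,\varepsilon}\tag{4}$$

for some distributions with $\inf J=0$.

Let $K=\lfloor1/(8\varepsilon)\rfloor\ge2$, let $m=\sum_{i\ge1}m_i$, and put $r=40Km$. Draw $t$ from Lemma A.3 with $\gamma=1/(4Kr)$. Use the bias-matching problem for the sets $\{1,\dots,x\}$, $x\in[b]$. Let every source be uniform on $\{t_1,\dots,t_r\}$, with distribution function $F$. By (3), $J(w)=\max_x|w_x-F(x)|$.

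**Step 1: The output locates many quantiles.** For $1\le k<K$, let $x_k$ be the least $x$ with $W_x\ge k/K$, or $b$ if there is none. Put $q_k=rF(x_k)$. By Markov's inequality, $J(W)\le1/(4K)$ with probability at least $1/2$. On this event,

$$\frac kK-\frac1{4K}\le\frac{q_k}r\le\frac kK+\frac1{4K}+\frac1r.$$

Hence the pairs $\{q_k,q_k+1\}$ are disjoint subsets of $[r]$.

**Step 2: Each quantile identifies a training example.** Generate the source sample by first drawing indices in $[r]$, independently of $t$. Condition on these indices, the target sample and the randomness of the algorithm. Let $A$ be the set of drawn indices. Then $x_k$ is a function of $t_A$.

Suppose $q,q+1\in[r]\setminus A$. The subsequences $t_{A\cup\{q\}}$ and $t_{A\cup\{q+1\}}$ are $\gamma$-close, and the extra entry occupies the same position in both. Therefore

$$\Pr(q_k=q)=\Pr(t_q\le x_k)-\Pr(t_{q+1}\le x_k)\le\gamma.$$

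A union bound over $k$ and $q$ costs at most $1/4$.

Let $E$ be the set of those points $t_{q_k},t_{q_k+1}$ whose indices lie in $[r]$. By the two steps, $E$ contains at least $K-1$ training examples with probability at least $1/4$. The expected number of source ghosts in $E$ is at most $2Km/r=1/20$.

**Step 3: Bounding the information.** For fixed $t$, the set $E$ is a function of $W$. Let $e_i$ and $e_i'$ indicate whether the $i$th source example and its ghost lie in $E$. Put

$$\zeta=\sum_i\log\Big(1+\frac{e_i-e_i'}2\Big)\ge\log\tfrac32\sum_ie_i-\log2\sum_ie_i'.$$

For fixed $W$ and $\tilde Z$, the average of $e^\zeta$ over independent signs is $1$. Lemma A.1, averaged over $t$, gives

$$\mathbb E_t\,\mathrm{CMI}\ge\frac{K-1}4\log\frac32-\frac{\log2}{20}\ge\frac{K-1}{16}.$$

Since $1/(8\varepsilon)<K+1\le3(K-1)$, some $t$ satisfies (4). ∎

### B.2 Proof of Theorem 4.1: the Second Lower Bound

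**Step 1: The distributions.** Fix a nonzero smooth function $\chi$ supported in the interior of $[0,1]^d$, with $|\chi|\le1$ and $\int\chi=0$. Divide the cube into $D=h^{-d}$ cells of side $h$, with lower corners $x_j$. Put $\chi_j(x)=\chi((x-x_j)/h)$. Define $P_\theta$ as in Lemma A.2, with $P_0$ uniform.

**Step 2: Halfspace probabilities determine $\theta$.** Let $v$ be the density of $P_\theta-P_{\theta'}$, and let $s=\sup_H|\int_Hv|$ over all halfspaces.

For a unit vector $e$, the function $t\mapsto\int_{x\cdot e\le t}v$ is bounded by $s$ and supported in an interval of length at most $\sqrt d$. Its derivative has Fourier transform $\rho\mapsto\hat v(\rho e)$. Plancherel's identity gives $\int|\hat v(\rho e)|^2\rho^{-2}d\rho\le C_ds^2$. Integrating over $e$ yields

$$\int|\hat v(\omega)|^2|\omega|^{-(d+1)}d\omega\le C_ds^2.$$

The $\chi_j$ have disjoint supports, so every derivative of $v$ of order $d+1$ has $L^2$ norm at most $C_dh^{-(d+1)}\|v\|_2$. Thus

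$$\int|\hat v(\omega)|^2|\omega|^{2(d+1)}d\omega\le C_dh^{-2(d+1)}\|v\|_2^2.$$

Hölder's inequality, with weights $2/3$ and $1/3$ on these two integrals, gives $\|v\|_2\le C_dh^{-(d+1)/2}s$. Moreover,

$$\|v\|_2=\|\chi\|_2\,\frac{\|\theta-\theta'\|_2}{\sqrt D}\ge\|\chi\|_2\,\frac{\|\theta-\theta'\|_1}D.$$

Because $\int v=0$, taking complements and limits shows that $s$ is unchanged if we use only the halfspaces lying below the graph of an affine function of the first $d-1$ coordinates. These have VC dimension $d$ (Wenocur and Dudley, 1981).

By the inequalities above, $s$ is a norm on the span of the $\chi_j$. By compactness, some finite family $\mathcal H$ of these halfspaces attains at least $s/2$ throughout the span. Consequently, for a constant $A_d$,

$$\frac{\|\theta-\theta'\|_1}D\le A_dh^{-(d+1)/2}\max_{H\in\mathcal H}|P_\theta(H)-P_{\theta'}(H)|.\tag{5}$$

**Step 3: Applying the tracing lemma.** Let $G$ be a group of sources with $a=\alpha(G)>0$. Give the sources in $G$ the law $P_\theta$, and give the others the law $P_0$. In the bias-matching problem for $\mathcal H$, the objective is

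$$J_\theta(w)=\max_{H\in\mathcal H}\big|w_H-aP_\theta(H)-(1-a)P_0(H)\big|.$$

Let $\hat\theta(w)$ minimize $J_{\theta'}(w)$ over $\theta'\in\Theta$. The triangle inequality gives $a\max_H|P_{\hat\theta}(H)-P_\theta(H)|\le2J_\theta(w)$. Choose

$$1/h=\big\lfloor\big(a/(320A_d\varepsilon)\big)^{2/(d+1)}\big\rfloor.$$

If this integer is positive, (5) shows that every $\varepsilon$-accurate algorithm satisfies the hypothesis of Lemma A.2, with $D\ge c_d(a/\varepsilon)^{p/2}$. Hence

$$\mathrm{CMI}\ge c_d\,\frac{(a/\varepsilon)^p}{m(G)}$$

for some $\theta$. If the integer is zero, then $(a/\varepsilon)^p\le C_d$, and the same inequality follows from (4).

For $G=\{0\}$, exchange the roles of the sources and the target. Together with (4), this proves $\mathcal I_d(\varepsilon)\ge c_d\Psi$. ∎

### B.3 Proof of Theorem 4.1: the Upper Bound

Discard the sources with $\alpha_i/m_i\le\varepsilon/(16M)$. Their total weight is at most $\varepsilon/16$. Group the remaining sources by the power of two $\omega$ for which $\alpha_i/m_i\in(\omega/2,\omega]$. The target forms one more group, with $\omega$ defined in the same way. Since $\varepsilon\ge M^{-1/2}$, the number of groups is $\Gamma\le C\log M$.

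Attach to each retained example of domain $i$ an independent variable $t$, uniform on $[0,\omega m_i/\alpha_i]$. Put $f_\phi(z,t)=\mathbf 1[t<\phi(z)]$. These functions form a class of VC dimension at most $d$, and

$$\omega\,\mathbb E_tf_\phi(z,t)=\frac{\alpha_i}{m_i}\phi(z).$$

Run the subroutine independently on each pooled group $G$, with accuracy

$$\delta_G=\min\Big\{1,\frac\varepsilon{16\,\Gamma\alpha(G)}\Big\}.$$

Estimate $\mathcal S^\alpha\phi$ by summing $\omega_Gm(G)\hat a_G(f_\phi)$ over the source groups. Estimate $\mathcal T\phi$ in the same way from the target group. Let $\tilde J$ be the resulting objective, and output the first $W\in\mathcal W$ with $\tilde J(W)\le\inf\tilde J+\varepsilon/4$.

**Accuracy.** Since $\omega_Gm(G)\le2\alpha(G)$, the subroutines contribute at most $\varepsilon/8$ to $\mathbb E\sup|\tilde J-J|$. Since $\sum_G\omega_G^2m(G)\le4/n$, inequality (1) bounds the sampling error by $\varepsilon/8$ when $C_0$ is large enough. Therefore

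$$\mathbb EJ(W)-\inf J\le\frac\varepsilon4+2\Big(\frac\varepsilon{16}+\frac\varepsilon8+\frac\varepsilon8\Big)<\varepsilon.$$

**Information.** Give both examples of a pair the same auxiliary variable, and condition on these variables and on $\tilde Z$. The auxiliary variables are independent of $B$, so this conditioning cannot reduce the information. The transcripts use disjoint signs and independent randomness, so their information costs add. By Theorem 6.1 and $p<4$, each group costs at most $C_d\Gamma^4\Psi\log^6M$. Summing over the groups gives $C_d\Psi\log^{11}M$. ∎

### B.4 Proof of Corollary 4.2

For the upper bound, take $\varepsilon=n^{-1/3}$. By Cauchy–Schwarz,

$$\frac{\alpha(G)^p}{m(G)}\le\frac{\alpha(G)^2}{m(G)}\le\frac1n.$$

Hence $\Psi\le1/\varepsilon+\varepsilon^{-4}/n=2n^{1/3}$. Apply Theorem 4.1, together with $\mathbb E\hat J(W)\le\mathbb EJ(W)+C\sqrt{d/n}$.

For the lower bound, use the problem of Appendix B.1 with $\varepsilon=n^{-1/3}/6$. Suppose that the bracket defining $\mathcal C_d$ is at most $\varepsilon$ for some algorithm and all distributions. By (2), this algorithm is $\varepsilon$-accurate. By (4) and $\hat J\ge0$, the bracket is then at least $(192\,\varepsilon n)^{-1/2}>\varepsilon$ for some distributions. This is a contradiction. ∎

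### B.5 Proof of Theorem 4.3

Apply Appendix B.2 with $G=[N]$. The first conclusion of Lemma A.2 gives $\mathrm{Adv}\ge D/(2m)\ge c_d\varepsilon^{-p/2}/m$.

For the upper bound, the algorithm of Appendix B.3 has a single source group, with $\delta=\varepsilon/32$. For any test $\psi$, the advantage equals

$$\frac1m\,\mathbb E\sum_i\big[\psi(W,Z_i)-\psi(W,Z_i')\big].$$

The pilot positions contribute at most $2K/m$. For the other positions, apply Lemma A.1 conditionally on the shuffle, the pilot signs, the auxiliary variables and the target transcript. Theorem 6.1 then gives

$$\mathrm{Adv}\le\frac{2K}m+\frac{C_dL^3\varepsilon^{-p/2}}m\le\frac{C_d\,\varepsilon^{-p/2}\log^3M}m,$$

where we used $p\ge2$. ∎

### B.6 Proof of Proposition 4.4

Put $\varepsilon=A\sqrt{\log n/n}$ and $d=\lfloor2\log_2(1/(640\varepsilon))\rfloor$. Let $\mathcal H$ consist of the kernels of the nonzero linear forms on $\mathbb F_2^d$. It has fewer than $2^d$ members, so its VC dimension is at most $d$.

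Split $\mathbb F_2^d$ into $D=2^{d-1}$ pairs. Let $\chi_j$ take the values $1$ and $-1$ on pair $j$ and vanish elsewhere, and let $P_0$ be uniform. For $v=P_\theta-P_{\theta'}$, Parseval's identity gives $\|v\|_2\le2\max_H|v(H)|$. Thus

$$\|\theta-\theta'\|_1/D=\|v\|_1\le2^{d/2+1}\max_H|v(H)|.$$

The estimator of Appendix B.2, with $G=[N]$, therefore satisfies $\mathbb E\|\hat\theta-\theta\|_1/D\le4\cdot2^{d/2}\varepsilon\le1/160$. Since $D\ge c_An/\log n$, Lemma A.2 proves the claim. ∎

## C MISSING PROOFS IN SECTION 5

**Step 1: Upper bound.** Divide the cube into $D=h^{-k}\le m$ dyadic cells of side $h=2^{-l}$. For the pooled sources, and separately for the target, publish every empirical cell mass with independent $\mathcal N(0,D^{-2})$ noise. Estimate the mean of a function using its values at the cell centers.

Let $P$ be the population distribution on one side, and let $e(Q)$ be the error of the published total mass in a dyadic cube $Q$. At level $j\le l$,

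$$\mathbb E|e(Q)|\le\sqrt{P(Q)/m}+\sqrt{2^{-jk}/D},\qquad\text{so}\qquad\sum_Q\mathbb E|e(Q)|\le2\cdot2^{jk/2}D^{-1/2}.$$

Telescope a 1-Lipschitz function along the centers of nested cubes. The expected error, uniformly over such functions with values in $[0,1]$, is at most

$$h+2D^{-1/2}\sum_{j=0}^l2^{j(k/2-1)}\le C_1h,$$

because $k\ge3$. Let $h$ be the largest power of two not exceeding $\varepsilon/(8C_1)$. The assumption on $\varepsilon$ ensures $D\le m$. Minimizing the estimated objective within $\varepsilon/2$ is then $\varepsilon$-accurate.

To bound the information, compare with the same noisy histogram computed from all $2m$ examples in the pairs. On each side, the two mean vectors have expected squared distance at most $1/(2m)$. Hence $\mathrm{CMI}\le D^2/(2m)\le C_k\varepsilon^{-2k}/n$.

**Step 2: Lower bound.** Fix a nonzero smooth function $b$ supported in the interior of $[0,1]^k$, with $\sum_i\|\partial_ib\|_\infty\le1$. Construct $P_\theta$ as in Appendix B.2, in dimension $k$ and with $\chi=\partial_1b$. For rational $w\in\Theta$, define

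$$G_w(x)=x+h\sum_jw_j\,b\big((x-x_j)/h\big)\,e_1.$$

The perturbation is $\frac12$-Lipschitz and vanishes near the boundary. Thus $G_w$ is a diffeomorphism of the cube, and both $G_w$ and its inverse are 2-Lipschitz. Its Jacobian determinant is $1+\sum_jw_j\chi_j$, so it maps $P_w$ to the uniform distribution $P_0$.

Encode source inputs by $G_w/2$ and target inputs by $x\mapsto x/2$. As critics, take a countable uniformly dense set of 1-Lipschitz functions into $[0,1]$. Let all sources have law $P_\theta$, and let the target have law $P_0$. Then $\inf J=0$, and

$$J(w)=\tfrac12\mathbf W_1\big((G_w)_\#P_\theta,(G_w)_\#P_w\big)\ge\tfrac14\mathbf W_1(P_\theta,P_w).$$

For a small constant $c_k$, the function $c_kh\sum_j\operatorname{sign}(\theta_j-w_j)\chi_j$ is 1-Lipschitz. Testing against it gives

$$\|w-\theta\|_1/D\le A_kJ(w)/h$$

for a constant $A_k$. Choose $1/h=\lfloor1/(160A_k\varepsilon)\rfloor$ and apply Lemma A.2 with $\hat\theta=W$. This gives $\mathrm{CMI}\ge D^2/(32m)\ge c_k\varepsilon^{-2k}/n$. ∎

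## D MISSING PROOFS IN SECTION 6

### D.1 Proof of Theorem 6.1

We may assume $K<m$. Then $\kappa\le1/\delta\le K$, $\ell+1\le L$ and $\eta\le1/9$. Fix pairs $(z_i^+,z_i^-)$, and let $P_z$ be uniform on their $2m$ entries. The class has at most $\Phi=(2m+1)^d$ patterns on them, and $L=2\log\Phi+2$.

**Step 1: Functions that agree on the pilot are close.** Let $\rho_r$ be the largest value of $P_z(f\ne f')$ over pairs that agree on the first $r$ shuffled examples.

For a fixed pair $f,f'$, let $a_i\in\{0,\frac12,1\}$ be their disagreement frequency on $(z_i^+,z_i^-)$. They agree on the first $r$ examples with probability $\mathbb E\prod_{i\in T}(1-a_i)$, where $T$ is a uniform $r$-subset of $[m]$. By Maclaurin's inequality, this is at most $\exp(-rP_z(f\ne f'))$. Therefore $\Pr(\rho_r>x)\le\Phi^2e^{-rx}$, which gives

$$(\mathbb E\rho_r^2)^{1/2}\le L/r.\tag{6}$$

**Step 2: Accuracy.** In this step take $z_i^+=z_i^-=s_i$, so that $P_z=P_s$. Decompose

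$$f=\sum_{j=0}^\ell(f_j-f_{j-1})+(f_*-f_\ell)+(f-f_*).$$

By (6), omitting the last term costs at most $L/K\le\delta/3$ in expected uniform error. Each level has at most $\Phi$ coarse links, so their noise costs at most $(\ell+1)\sigma\sqrt{2\log(2\Phi)}\le\delta/3$.

It remains to treat the fine links. There are at most $\Phi$ functions $f_*$. By the dual VC bound, they generate at most $(\Phi+1)^{2^{d+1}}$ atoms. Each $f_\ell$ is itself one of these functions, so the fine links are constant on atoms. Viewing $P_s$ as a distribution on atoms, we have $\mathrm{KL}(P_s\|Q_1)\le2^dL$.

Since $x-x^2\le\log(1+x)\le x$ for $|x|\le\frac12$,

$$\begin{aligned}\mathrm{KL}(P_s\|Q_t)-\mathrm{KL}(P_s\|Q_{t+1})&=P_s\log(1+\eta g_t)-\log(1+\eta Q_tg_t)\\&\ge\eta(P_s-Q_t)g_t-\eta^2\rho_\kappa.\end{aligned}$$

Given the past, the expected value of $(P_s-Q_t)g_t$ is within $\log|\mathcal L|/\beta\le L/\beta$ of its maximum over $\mathcal L$. Sum over $t$, and use convexity of the maximum and (6):

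$$\mathbb E\max_{g\in\mathcal L}(P_s-\bar Q)g\le\frac{2^dL}{\eta R}+\frac{\eta L}\kappa+\frac L\beta\le\frac\delta3.$$

The set $\mathcal L$ is symmetric, so this bounds the absolute error. The three errors sum to at most $\delta$.

**Step 3: Sampling fluctuations.** Return to arbitrary pairs. Let $g$ be a difference of two members of $\mathcal F\cup\{0\}$. Then

$$(P_s-P_z)g=\frac1{2m}\sum_iB_i\big(g(z_i^+)-g(z_i^-)\big)$$

is sub-Gaussian with variance proxy $P_zg^2/m$. Let $\Lambda$ be the maximum of $((P_s-P_z)g)^2/P_zg^2$ over such $g$, with $0/0=0$. A union bound over at most $(\Phi+1)^2$ patterns gives $(\mathbb E\Lambda^2)^{1/2}\le CL/m$.

A coarse link at level $j\ge1$ has $P_zg^2\le\rho_{2^{j-1}}$, and one at level $0$ has $P_zg^2\le1$. A fine link has $P_zg^2\le\rho_\kappa$. By Cauchy–Schwarz and (6),

$$\mathbb E\max_{g\text{ at level }j}\big((P_s-P_z)g\big)^2\le\frac{CL^2}{m2^j},\qquad\mathbb E\max_{g\in\mathcal L}\big((P_s-P_z)g\big)^2\le\frac{CL^2}{m\kappa}.\tag{7}$$

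**Step 4: Information.** The shuffle is independent of $B$, and the pilot signs have entropy $K\log2$. Condition on both. Consider a reference process that runs the coarse-link and fine-link stages with $P_z$ in place of $P_s$. Its law does not depend on the remaining signs. The conditional information is therefore at most the expected KL divergence of the true transcript from the reference transcript.

The function $f_j$ determines $f_{j-1}$, so level $j$ has at most $(2^j+1)^d\le2^{(j+1)d}$ links. By (7), the Gaussian releases contribute at most

$$\sum_{j=0}^\ell\frac{2^{(j+1)d}}{2\sigma^2}\cdot\frac{CL^2}{m2^j}\le\frac{C2^dL^6\kappa^{d-1}}{m\delta^2}.\tag{8}$$

In the fine-link stage, the past transcript determines $Q_t$. The two laws of $g_t$ differ by the exponential tilt $\beta(P_s-P_z)g$. By Hoeffding's lemma, their KL divergence is at most $\frac{\beta^2}2\max_g((P_s-P_z)g)^2$. Since $R\le C2^dL^2/(\delta^2\kappa)$, the chain rule and (7) bound the total by

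$$R\beta^2\frac{CL^2}{m\kappa}\le\frac{C2^dL^6}{m\delta^4\kappa^2}.\tag{9}$$

Finally, $\frac12\delta^{-2/(d+1)}\le\kappa\le\delta^{-2/(d+1)}$. Both (8) and (9) are therefore at most $C2^dL^6\delta^{-4d/(d+1)}/m$. ∎

### D.2 Proof of Proposition 6.2

The signed empirical discrepancy of the chosen critic is at most $\hat J(W)$. Its signed discrepancy on the ghosts has expectation at least $\mathbb EJ(W)-\xi$. The difference between the two has the form $\sum_jB_jc_j(Y)$, where $|c_j|\le\alpha_i/m_i$ for a position $j$ in domain $i$. Lemma A.1 with $\tau^2=1/n$ gives the first inequality.

Given $\tilde Z$, the array $Y$ is a function of $W$, so $I(Y;B\mid\tilde Z)\le\mathrm{CMI}$. Letting $\xi\to0$ gives (2). For binary critics, Sauer's lemma shows that $Y$ takes at most $2(2M+1)^{2d}$ values given $\tilde Z$, which proves the last claim. ∎
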